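# Two Iterative Formats for L-Matrix Linear Complementarity Problems, With and Without a Strictly Feasible Start

Claude

*Autonomous unpublished manuscript*

**Abstract** - We study the linear complementarity problem of order $n$ whose matrix is an L-matrix, not necessarily an M-matrix. Both proposed formats solve only linear systems with nonsingular M-matrices that are as sparse as the given matrix. From a strictly feasible point with relative margin $\sigma$, Format I decreases monotonically to the least solution and reaches accuracy $\varepsilon$, relative to that point, after $O(\log(1/(\sigma\varepsilon)))$ systems, whatever $n$ is. Format II needs no starting point. If the data are bounded by $\kappa$, and some unknown feasible point bounded by $\kappa$ has all slacks at least one, it finds a strictly feasible point after $O(\sqrt n\,\log^{7/2}(n\kappa))$ systems. The classical bound is $n$ systems. Finally, we prove that a gap between the two situations is unavoidable unless every problem in P can be solved in polylogarithmic space: without a starting point, no method of polylogarithmic parallel depth finds a feasible point, even when $\kappa=4n$.

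**Index Terms** - linear complementarity problem, L-matrix, least solution, monotone convergence, secant method, parallel complexity

## I. INTRODUCTION

Let $M\in R^{n\times n}$ and $q\in R^n$. The linear complementarity problem LCP$(M,q)$ asks for a vector $z$ with

$$z\ge 0,\qquad Mz+q\ge 0,\qquad z^T(Mz+q)=0. \tag{1.1}$$

We consider L-matrices, that is, matrices with positive diagonal and nonpositive off-diagonal entries. They occur in free boundary problems and in Leontief models (see [1]). Whenever the feasible set

$$\Delta=\{z\in R^n \mid z\ge 0,\ Mz+q\ge 0\}$$

is nonempty, it has a least element $z^*$, and $z^*$ solves (1.1).

The standard direct method is that of Chandrasekaran [2]. It finds $z^*$ exactly from at most $n$ linear systems. Policy iteration, a close relative, can need order $n$ systems even for M-matrices [3].

Iterative methods have been studied through monotone convergence [4-6]. Han, Yuan and Jiang [6] show that their two SAOR formats, started in $\Delta$ with $0<\gamma\le\omega\le1$, decrease to a solution for every L-matrix. They also compare the speeds of different parameters. Their analysis leaves two questions. How fast can a monotone method be? And what does it cost to find the starting point that it assumes?

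Recent fast algorithms need more structure. For graph Laplacians, Chen, Peng and Wang [7] obtain nearly linear time. For symmetric M-matrices, Vladu [8] uses about $n^{1/3}$ linear systems. Interior point methods for sufficient matrices, such as the recent one in [9], do not cover all L-matrices, which can have negative principal minors. One can also compute $z^*$ by linear programming. The Newton matrices are then not M-matrices in general, and the general running time bounds, such as [10], are at least quadratic in $n$.

In this paper we prove three results.

1. If a strictly feasible point is given, a secant method converges monotonically to $z^*$. Its error bound shrinks by the factor $3/4$ per linear system, for every L-matrix (Corollary 3.2).
2. If no point is given but the problem is $\kappa$-regular (Definition 2), then $O(\sqrt n\log^{7/2}(n\kappa))$ systems produce one (Theorem 4.3). For matrices with $O(n)$ nonzero entries, and for $\kappa$ and $1/\varepsilon$ polynomial in $n$, this gives expected time $n^{3/2+o(1)}$. To our knowledge, no subquadratic bound was known.
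3. Unless P is contained in polylogarithmic space, polylogarithmically many linear systems, joined by fast parallel computations, cannot produce a feasible point of every $4n$-regular problem (Corollary 5.2).

Several ideas are borrowed. Comparison for concave monotone maps is classical (see [11]), and so are monotone linearizations of convex equations [12]. Using one approximation as the diagonal scaling of the next system appears in [13]. Format II combines the multiplicative weights scheme of Garg and Könemann [14] with the width reduction idea of Christiano et al. [15]. Section V uses low-degree extensions from the theory of checkable proofs [16]. Related hardness results for general linear programs, under quasi-polynomial reductions, come from no-signaling proofs [17,18]. Our construction is direct and stays within L-matrices.

We now fix the notation. Dividing each row by its diagonal entry changes neither $\Delta$ nor the solutions, so we assume throughout that

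$$M=I-B,\qquad B\ge 0.$$

No bound on the spectral radius $\rho(B)$ is assumed. The number of nonzero entries of $M$ is $m$. The vector of ones is $e$, and $e_i$ is the $i$th unit vector. Inequalities, products, quotients, powers and minima of vectors are componentwise, and $x_+=\max\{x,0\}$.

**Definition 1.** A vector $\bar z$ is *strictly feasible with margin* $\sigma\in(0,1]$ if $\bar z>0$ and $M\bar z+q\ge\sigma\bar z$.

**Definition 2.** Let $\kappa\ge2$. LCP$(M,q)$ is *$\kappa$-regular* if all entries of $B$ and $q$ have modulus at most $\kappa$, and some $z^\circ$ satisfies

$$0\le z^\circ\le\kappa e,\qquad Mz^\circ+q\ge e.$$

Every problem with a strictly feasible point is $\kappa$-regular for some $\kappa$, after $q$ is multiplied by a positive number. Algorithms are given $\kappa$ but not $z^\circ$.

**Definition 3.** An *M-system* is a linear system with matrix $I-C$, where $\rho(C)<1$ and $C$ arises from $B$ or $B^T$ by multiplying rows and columns by nonnegative numbers. In particular, $(I-C)^{-1}\ge0$.

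**Lemma 1.1** [1, Section 3.11]. If $M$ is an L-matrix and $\Delta\ne\emptyset$, then $\Delta$ has a least element $z^*$, which solves (1.1).

**Lemma 1.2** [13, Theorem 2]. Let $C\ge0$ have order $n$ and at most $m$ nonzero entries, where $m\ge n$, and let $\rho(C)<1$. Let $G\ge2$ be a given bound on $\|(I-C)^{-1}\|_1$ and $\|(I-C)^{-1}\|_\infty$. For $0<\varepsilon<1$, a randomized algorithm finds $x$ with $\|b-(I-C)x\|_2\le\varepsilon\|b\|_2$ in expected time $m^{1+o(1)}\log^{O(1)}(G/\varepsilon)$.

The theorem in [13] bounds the expected residual. Checking the residual and repeating gives the form above. Running times count arithmetic operations and square roots.

## II. TWO FORMATS FOR LCP(M,q)

Format I will be applied both to (1.1) and to a smoothed dual problem. We therefore state it for the system

$$x=T(x):=g(Ax+r),\qquad A\ge0,\quad r>0. \tag{2.1}$$

Here $g$ acts componentwise. Each $g_i:[0,\infty)\to[0,\infty)$ is concave, nondecreasing, bounded, and positive on $(0,\infty)$. Concavity gives

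$$g_i(\tau t)\ge\tau g_i(t)\quad(0\le\tau\le1),\qquad g_i(\tau t)\le\tau g_i(t)\quad(\tau\ge1). \tag{2.2}$$

We call $x$ a *subsolution* if $0<x\le T(x)$. The following comparison lemma is standard.

**Lemma 2.1.** The map $T$ has exactly one fixed point $x^*\ge0$. It is positive, and $0\le x\le T(x)$ implies $x\le x^*$.

**Proof.** The sequence $T^k(0)$ is nondecreasing and bounded, so it tends to a fixed point $x^*\ge g(r)>0$.

Let $0\le x\le T(x)$, and let $\tau$ be the largest number in $(0,1]$ with $\tau x\le x^*$. Suppose that $\tau<1$. Since $r>0$, there is $\tau'\in(\tau,1]$ with $\tau Ax+r\ge\tau'(Ax+r)$. Then

$$x^*\ge T(\tau x)\ge\tau'T(x)\ge\tau'x,$$

a contradiction. Every nonnegative fixed point is positive and can take the place of $x^*$ in this argument, which gives uniqueness. ∎

### Format I (capped secant method)

Step 1: Choose a tolerance $\varepsilon>0$, a subsolution $x^0$ and $E_0>0$ with $x^*\le(1+E_0)x^0$. Set $k=0$.

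Step 2: With $x=x^k$, $\delta=E_k/2$ and $y=Ax+r$, compute

$$a=\min\{g(y),(1+\delta)x\},\qquad a'=\min\{g((1+\delta)y),(1+\delta)x\},$$

and solve

$$\Big[I-\operatorname{diag}\Big(\frac{a'-a}{\delta y}\Big)A\Big]d=a-x. \tag{2.3}$$

Step 3: Put $x^{k+1}=x^k+d$ and $E_{k+1}=\frac34E_k$. Stop if $E_{k+1}\le\varepsilon$. Otherwise increase $k$ and return to Step 2.

To apply Format I to LCP$(M,q)$ from a strictly feasible $\bar z$ with margin $\sigma$, take

$$A=B,\quad r=M\bar z+q,\quad g_i(t)=\min\{\bar z_i,t\},\quad x^0=\sigma\bar z,\quad E_0=1/\sigma, \tag{2.4}$$

and put $z^k=\bar z-x^k$.

Format II uses the shifted vectors $q_t=q+(t-\frac12)e$ and drives $t$ down. Put $K=17\log_2(8n)$, and let $h$ be the least power of two with $2^h\ge6144\,n\kappa K$. Put also

$$c=\frac{e}{2\kappa},\qquad \varepsilon_0=\frac1{2n\kappa},\qquad \varepsilon_1=\frac1{384\,n^2\kappa^2Kh}.$$

### Format II (method without a starting point)

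Step 1: Set $z=0$ and $t=\kappa+1$.

Step 2: Put $b=te$ and $\theta=Mz+q_t+\frac{t}{3K}e$. Obtain a vector $\bar X$ from Procedure R below. Put $\bar z=z+\bar X/K$, and replace $t$ by $t-\frac{t}{3K}$.

Step 3: If $t\le\frac14$, return $\bar z$. Otherwise apply Format I to LCP$(M,q_t)$ from $\bar z$, until the error bound is at most $\varepsilon_0$ in the maximum norm. Call the result $z$ and return to Step 2.

### Procedure R

Step R1: Set $p=e$ and $S=0$.

Step R2: Put $u=p/\theta$ and $g_i(s)=(u_i^{-h}+s^{-h})^{-1/h}$, with $g_i(0)=0$. Apply Format I with $A=B^T$, $r=c$, $x^0=g(c)$, $E_0=2\kappa\|u\|_\infty$ and tolerance $\varepsilon_1$. From its output $\tilde y$ form

$$\hat y=B^T\tilde y+c,\quad y=g(\hat y),\quad \pi=(y/u)^h,\quad \lambda=(e-\pi)y/\hat y,\quad \Lambda=\operatorname{diag}(\lambda).$$

Step R3: Find a vector $N$ such that $\tilde b:=(I-B\Lambda)N$ satisfies $b\le\tilde b\le2b$. Put

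$$X=\lambda N,\qquad \ell=(N-X)/\theta,\qquad W=\max\{17,\|\ell\|_\infty\}.$$

Step R4: Replace $p$ by $p(e+\ell/W)$ and $S$ by $S+1/W$. If $S<1/17$, return to Step R2. Otherwise return the average $\bar X$ of all vectors $X$ computed, with weights proportional to their values of $1/W$.

### Remark

(1) Procedure R can be read as routing a supply $b$. Index $i$ receives $N_i$, passes $X_i$ on through $B$, and stores the rest in a space of size $\theta_i$. Its relative load is $\ell_i$, and $u_i$ is its storage price. The function $g_i$ is a smooth minimum of the cost of storing and the cost of passing on.

(2) For an L-matrix the solution need not be unique, contrary to the wording of [6, Theorem 4.3]. If $B=\begin{pmatrix}0&2\\2&0\end{pmatrix}$ and $q=e$, both $0$ and $e$ solve (1.1). Corollary 3.2 shows that a strictly feasible start selects the least solution.

## III. MONOTONE CONVERGENCE ANALYSIS OF FORMAT I

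**Theorem 3.1.** Let Format I be applied to (2.1), with $x^0$ and $E_0$ as in Step 1. Then the matrix in (2.3) is always a nonsingular M-matrix, every $x^k$ is a subsolution, and

$$x^k\le x^{k+1}\le x^*\le\big(1+(3/4)^{k+1}E_0\big)x^{k+1}.$$

**Proof.** It suffices to treat one step. Let $x$ be a subsolution with $x^*\le(1+2\delta)x$, and write $x^+=x+d$. Define

$$P=\operatorname{diag}(y)^{-1}A\operatorname{diag}(x),\qquad \alpha=\frac{a-x}{x},\qquad \mu=\frac{a'-a}{\delta x},\qquad s=\frac dx.$$

Since $r>0$, the row sums of $P\ge0$ are less than one. Since $x\le a\le a'\le(1+\delta)x$,

$$\alpha\ge0,\qquad 0\le\mu\le e,\qquad \alpha+\delta\mu\le\delta e. \tag{3.1}$$

After a diagonal similarity, (2.3) becomes

$$(I-\operatorname{diag}(\mu)P)s=\alpha. \tag{3.2}$$

This is a strictly diagonally dominant M-matrix, so its inverse is nonnegative. By (3.1), $0\le s\le\delta e$.

We first show that $x^+$ is a subsolution. Fix $i$ and put $t=(Ps)_i\in[0,\delta]$. By concavity,

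$$x_i^+=\Big(1-\frac t\delta\Big)a_i+\frac t\delta a_i'\le g_i((1+t)y_i)=T(x^+)_i.$$

Hence $x\le x^+\le x^*$ by Lemma 2.1.

Next we bound the step from below. Put

$$v=\frac{x^*}{x}-e\in[0,2\delta]^n,\qquad \chi=\frac1{2+2\delta},\qquad \xi=\chi\,(v-\delta e)_+.$$

Fix $i$, and now let $t=(Pv)_i\in[0,2\delta]$. The fixed point equation reads

$$(1+v_i)x_i=g_i((1+t)y_i). \tag{3.3}$$

We claim that

$$\xi_i\le\alpha_i+\mu_i\chi\,(t-\delta)_+. \tag{3.4}$$

This is clear if $v_i\le\delta$. For $v_i>\delta$ there are three cases.

*Case 1: $g_i((1+\delta)y_i)\le(1+\delta)x_i$.* Then $a_i=g_i(y_i)$ and $a_i'=g_i((1+\delta)y_i)$, and (3.3) forces $t>\delta$. A concave function lies below the extension of its chord, so

$$(1+v_i)x_i\le a_i'+(a_i'-a_i)\frac{t-\delta}{\delta}.$$

Thus $v_i-\delta\le\mu_i(t-\delta)$, and (3.4) holds.

*Case 2: $g_i(y_i)\ge(1+\delta)x_i$.* Then $\alpha_i=\delta\ge\xi_i$.

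*Case 3: $g_i(y_i)<(1+\delta)x_i<g_i((1+\delta)y_i)$.* Then $g_i(y_i)=(1+\alpha_i)x_i$ and $\mu_i=1-\alpha_i/\delta$. By (2.2) and (3.3), $1+v_i\le(1+t)(1+\alpha_i)$. Therefore

$$v_i-\delta\le(t-\delta)_++\alpha_i(1+2\delta).$$

Since $\chi(1+2\delta)=1-\chi$ and $(t-\delta)_+\le\delta$, we obtain

$$\xi_i\le\chi(t-\delta)_++(1-\chi)\alpha_i\le\alpha_i+\Big(1-\frac{\alpha_i}\delta\Big)\chi(t-\delta)_+.$$

This proves (3.4).

Because $\xi\ge0$, $\xi\ge\chi(v-\delta e)$ and $Pe\le e$, we have $(P\xi)_i\ge\chi(t-\delta)_+$. So (3.4) gives $(I-\operatorname{diag}(\mu)P)\xi\le\alpha$. Comparison with (3.2) yields $\xi\le s$.

Finally, the function $\tau\mapsto(1+\tau)/(1+\chi(\tau-\delta)_+)$ is increasing, because $\chi(1+\delta)<1$. Hence

$$\frac{x_i^*}{x_i^+}=\frac{1+v_i}{1+s_i}\le\frac{1+2\delta}{1+\chi\delta}=1+\delta\,\frac{3+4\delta}{2+3\delta}\le1+\frac32\delta=1+\frac34E_k.$$

This completes the induction. ∎

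**Corollary 3.2.** Let $M$ be an L-matrix, and let $\bar z$ be strictly feasible with margin $\sigma$. Then

(1) $z^*$ is the only solution of (1.1) below $\bar z$;

(2) Format I with (2.4) solves one M-system per step, and its iterates satisfy

$$z^k\in\Delta,\qquad z^{k+1}\le z^k,\qquad 0\le z^k-z^*\le\sigma^{-1}(3/4)^k\,\bar z.$$

**Proof.** For $z=\bar z-x$ with $x\ge0$, the choice (2.4) gives

$$\min\{z,Mz+q\}=\min\{\bar z,Bx+r\}-x=T(x)-x.$$

Thus $z\in\Delta$ exactly when $x\le T(x)$, and $z$ solves (1.1) exactly when $x=T(x)$. Lemmas 1.1 and 2.1 give (1) and $x^*=\bar z-z^*$.

Moreover, $x^0=\sigma\bar z\le\min\{\bar z,r\}\le T(x^0)$ and $x^*\le\bar z\le(1+E_0)x^0$. Theorem 3.1 applies, and $z^k-z^*=x^*-x^k\le E_kx^k\le E_k\bar z$. ∎

**Remark.** By (1), the SAOR iterates of [6] started at $\bar z$ have the same limit $z^*$. They can need order $1/\sigma$ sweeps. Take $n=2$, $q=0$, $\bar z=e$ and off-diagonal entries $-(1-\sigma)$, so that $z^*=0$. For $0<\gamma\le\omega\le1$, each SAOR update is a convex combination of the old component and $1-\sigma$ times old or new values of the other component. The $k$th iterate is therefore at least $(1-\sigma)^{2k}e$.

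The systems need not be solved exactly.

**Lemma 3.3.** Suppose that $r\ge\beta(Ax^*+r)$ with $0<\beta\le1$. In a step of Format I with $E=E_k$, put $\nu=E/(40(1+E))$. Let $\hat s$ approximate the solution of (3.2), with $\|\hat s-s\|_\infty\le\beta\nu/2$. Then $x'=(1-\nu)x(e+\hat s)$ is a subsolution, and $x^*\le(1+\frac45E)x'$.

**Proof.** Put $\tau_\pm=(1-\nu)(1\pm\beta\nu/2)$. Then

$$\tau_-x^+\le x'\le\tau_+x^+,\qquad \tau_+\le1,\qquad \tau_+-\tau_-\le\beta\nu.$$

Since $x^+\le x^*$,

$$Ax'+r\ge\tau_-(Ax^++r)+\nu r\ge\tau_+(Ax^++r).$$

By (2.2), $T(x')\ge\tau_+T(x^+)\ge x'$. Also $\tau_-\ge1-2\nu$ and $(1+\frac45E)(1-2\nu)\ge1+\frac34E$, which gives the second assertion. ∎

**Corollary 3.4.** Let the entries of $B$ be at most $\kappa$, where $\kappa\ge2$. Suppose that a vector $\bar z$ is given with $0<\bar z\le\kappa e$ and $M\bar z+q\ge e/\kappa$. For $0<\varepsilon<1$, a point $z\in\Delta$ with $\|z-z^*\|_\infty\le\varepsilon$ can be computed in expected time

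$$m^{1+o(1)}\log^{O(1)}(n\kappa/\varepsilon).$$

**Proof.** We may take $\sigma=\kappa^{-2}$ and $\beta=1/(1+n\kappa^3)$. Then $\|P\|_\infty\le1-\beta$ in every step. The inverse of the matrix in (3.2) therefore has 1-norm and maximum norm at most $n/\beta$. Solve (3.2) by Lemma 1.2, and use the update of Lemma 3.3 with $E_{k+1}=\frac45E_k$. ∎

## IV. CONVERGENCE ANALYSIS OF FORMAT II

In this section the entries of $B$ are at most $\kappa$, and $\mathcal L=\log_2(n\kappa)$. We first study Procedure R under the assumption

$$b>0,\qquad \theta\ge\frac{e}{12K},\qquad b-MX^\circ\le\theta\ \text{ for some }\ 0\le X^\circ\le2\kappa e. \tag{4.1}$$

The functions in Step R2 satisfy the conditions in (2.1). Indeed, $g_i(s)\le\min\{u_i,s\}$, and $g_i'(s)=(1+(s/u_i)^h)^{-1-1/h}$ is positive and decreasing. Let $y^*(u)$ be the fixed point of $y\mapsto g(B^Ty+c)$. The starting data are admissible, because $g(c)$ is a subsolution and $y^*(u)\le u\le(e+u/c)g(c)$.

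**Lemma 4.1.** Assume (4.1). In every pass of Procedure R, the matrix $I-B\Lambda$ is a nonsingular M-matrix, $\ell\ge0$, and

(1) $e\le p$ and $\|p\|_1\le8n$, before and after the update;

(2) $b^Ty^*(u)\le16n$ and $0<X\le128\,n\kappa e$;

(3) $p_i\ell_i\le4\pi_iy_iN_i$ whenever $\ell_i>1$.

On termination, $b-M\bar X\le K\theta$.

**Proof.** We prove by induction that $p\ge e$ and $\|p\|_1\le n\exp(17S)$. Since $S\le2/17$ at all times, this gives (1). Assume it at the start of a pass. Then $\|u\|_\infty\le96nK$.

By Theorem 3.1,

$$\tilde y\le y\le y^*(u)\le(1+\varepsilon_1)\tilde y. \tag{4.2}$$

Define $\tilde c=\hat y-B^Ty=c-B^T(y-\tilde y)$. As $0\le y-\tilde y\le\varepsilon_1u$, the choice of $\varepsilon_1$ gives $c/2\le\tilde c\le c$.

From $y^{-h}=u^{-h}+\hat y^{-h}$ we get $0<\pi<e$ and $(y/\hat y)^h=e-\pi$. Hence

$$\lambda=(e-\pi)^{1+1/h},\qquad 0<\lambda<e,\qquad e-\lambda\le2\pi. \tag{4.3}$$

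Since $\lambda\hat y\le y$,

$$\hat y^T(I-\Lambda B)\ge\hat y^T-y^TB=\tilde c^{\,T}>0. \tag{4.4}$$

So $\rho(B\Lambda)=\rho(\Lambda B)<1$. It follows that $N\ge\tilde b>0$, $X>0$ and $\ell\ge0$.

The vector $y^*=y^*(u)$ satisfies $y^*\le u$ and $M^Ty^*\le c$. By (4.1),

$$b^Ty^*\le\theta^Ty^*+(M^Ty^*)^TX^\circ\le\|p\|_1+n\le2\|p\|_1.$$

Using $\tilde b=N-BX$ and $\lambda\hat y=(e-\pi)y$, we obtain

$$\sum_i\pi_iy_iN_i+\tilde c^{\,T}X=\tilde b^Ty\le4\|p\|_1. \tag{4.5}$$

Since $\tilde c\ge e/(4\kappa)$, these bounds give (2).

Suppose that $\pi_i<2^{-h}$. Then $\lambda_i\ge\frac12$ by (4.3), and

$$N_i-X_i\le2\pi_iN_i\le4\cdot2^{-h}X_i\le512\,n\kappa\,2^{-h}\le\theta_i.$$

Consequently $\ell_i>1$ implies $\pi_i\ge2^{-h}$, that is, $u_i\le2y_i$. In that case

$$p_i\ell_i=u_i(1-\lambda_i)N_i\le4\pi_iy_iN_i,$$

which is (3). By (3) and (4.5), $p^T\ell\le17\|p\|_1$. The update thus multiplies $\|p\|_1$ by at most $1+17/W$, and the induction is complete.

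For the last assertion, each pass satisfies

$$b-MX\le\tilde b-MX=N-X=\theta\ell.$$

Since $1+\tau\ge2^\tau$ on $[0,1]$, the sum of $\ell_i/W$ over all passes is at most $\log_2(8n)$ by (1). Averaging, with final total weight $S\ge1/17$, gives $b-M\bar X\le K\theta$. ∎

A pass with large $W$ adds little to $S$. The next lemma shows that such a pass substantially raises the bounded quantity $b^Ty^*(u)$. This is the reason for using a smooth minimum.

**Lemma 4.2.** Under (4.1), Procedure R stops after at most $1+6\sqrt{nh}$ passes.

**Proof.** Consider a pass that is not the last. Then $W>17$, so some index $i$ has $\ell_i=W$. The new prices satisfy $u^+\ge u$ and $u_i^+=2u_i$. Let $g^+$ be the corresponding map. We construct a subsolution for $g^+$.

The matrix $P=\operatorname{diag}(\hat y)^{-1}B^T\operatorname{diag}(y)$ is nonnegative, with row sums $1-\tilde c_j/\hat y_j<1$. Let $\psi$ solve

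$$\psi=\tfrac12\pi_ie_i+(e-\pi)(P\psi). \tag{4.6}$$

Comparison with $0$ and $e/2$ shows that $0\le\psi\le e/2$. Put $y'=y(e-\psi)^{-1/h}$.

The function $\tau\mapsto(1-\tau)^{-1/h}$ is convex. Apply Jensen's inequality in row $j$, placing the remaining weight $\tilde c_j/\hat y_j$ at $\tau=0$. This gives

$$B^Ty'+c\ge B^Ty'+\tilde c\ge\hat y\,(e-P\psi)^{-1/h}.$$

Also $(u^+)^{-h}\le y^{-h}(\pi-\frac12\pi_ie_i)$ and $\hat y^{-h}=y^{-h}(e-\pi)$. Therefore

$$g^+(B^Ty'+c)^{-h}\le y^{-h}\Big[\pi-\tfrac12\pi_ie_i+(e-\pi)(e-P\psi)\Big]=y^{-h}(e-\psi)=(y')^{-h}.$$

Thus $y'$ is a subsolution for $g^+$. By Lemma 2.1,

$$y^*(u^+)\ge y'\ge y+\frac1h\,y\psi. \tag{4.7}$$

Multiplying (4.6) by $y$ gives $(I-\Lambda B^T)(y\psi)=\frac12\pi_iy_ie_i$. Take the inner product with $N$ and use Lemma 4.1(3):

$$2b^T(y\psi)\ge\tilde b^T(y\psi)=\tfrac12\pi_iy_iN_i\ge\frac{p_i\ell_i}8\ge\frac W8.$$

By (4.2) and Lemma 4.1(2),

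$$b^Ty\ge b^Ty^*(u)-16n\varepsilon_1\ge b^Ty^*(u)-\frac1{2h}.$$

Together with (4.7) and $W>17$, these estimates give

$$b^Ty^*(u^+)-b^Ty^*(u)\ge\frac W{16h}-\frac1{2h}\ge\frac W{32h}.$$

Suppose that the procedure has not stopped after $J$ passes. Summing over them and using Lemma 4.1(2), we get $\sum W\le512\,nh$. We also have $\sum1/W<1/17$. The Cauchy-Schwarz inequality gives $J^2\le512\,nh/17<36\,nh$. ∎

**Theorem 4.3.** Let $M$ be an L-matrix and let LCP$(M,q)$ be $\kappa$-regular. After $O(\sqrt n\,\mathcal L^{7/2})$ M-systems, Format II returns $\bar z$ with

$$0<\bar z\le130\,n\kappa e,\qquad M\bar z+q\ge e/4.$$

For $0<\varepsilon<1$, a further $O(\log(n\kappa/\varepsilon))$ M-systems give $z\in\Delta$ with $\|z-z^*\|_\infty\le\varepsilon$. Such a point can be computed in total expected time

$$m^{1+o(1)}\sqrt n\,\log^{O(1)}(n\kappa/\varepsilon).$$

**Proof.** Let $\Delta_t$ be the feasible set of LCP$(M,q_t)$. It contains $z^\circ$ for every $t\ge0$. Put $z'=z^\circ+\varepsilon_0e$. Then $z'\le2\kappa e$ and $Mz'+q_t\ge te$.

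We show that

$$z\in\Delta_t,\qquad z\le z' \tag{4.8}$$

whenever Step 2 is entered. This is clear at the start.

If (4.8) holds, then $X^\circ=z'-z$ lies in $[0,2\kappa]^n$, and

$$b-MX^\circ\le Mz+q_t\le\theta.$$

Since $t>1/4$, all of (4.1) holds. By Lemma 4.1, $0<\bar z\le130\,n\kappa e$ and

$$M\bar z+q_t\ge Mz+q_t+\frac tKe-\theta=\frac{2t}{3K}e.$$

For the new value $t'=t-t/(3K)$ we thus have $M\bar z+q_{t'}\ge e/(12K)$.

If $t'\le1/4$, this gives $M\bar z+q\ge e/4$. Otherwise $\bar z$ is strictly feasible for $q_{t'}$ with margin $1/(1560\,n\kappa K)$. By Corollary 3.2, $O(\mathcal L)$ systems give a point of $\Delta_{t'}$ within $\varepsilon_0$ of its least element. That least element is at most $z^\circ$, so (4.8) is restored.

Step 2 is entered $O(K\log\kappa)=O(\mathcal L^2)$ times. Each call of Procedure R makes $O(\sqrt{n\mathcal L})$ passes, and each pass solves $O(\mathcal L)$ systems. This proves the first count. The second follows from Corollary 3.2.

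For the running time, use Lemma 3.3 in all calls of Format I. The analysis above used only that their outputs are subsolutions of the stated accuracy. In each call, $E_0$ and $1/\beta$ are at most $(n\kappa)^{O(1)}$. In Step R2 this follows from $y^*(u)\le96nKe$. So Lemma 1.2 applies as in Corollary 3.4.

For Step R3, (4.4) gives $\|(I-\Lambda B)^{-1}\|_1\le4\kappa\|\hat y\|_\infty$. Hence

$$(I-B\Lambda)^{-1}=I+B(I-\Lambda B)^{-1}\Lambda$$

has norm at most $(n\kappa)^{O(1)}$. It suffices to apply Lemma 1.2 with right-hand side $\frac32b$ and relative residual $1/(3\sqrt n)$. ∎

If only a small residual is required, strict feasibility can be dropped.

**Corollary 4.4.** Let $M$ be an L-matrix with $\Delta\neq\emptyset$, and let the entries of $B$, $q$ and $z^*$ have modulus at most $\kappa$, where $\kappa\ge2$. For $0<\varepsilon<1$, a vector $z\ge0$ with $\|\min\{z,Mz+q\}\|_\infty\le\varepsilon$ can be found from $O(\sqrt n\log^{7/2}(n\kappa/\varepsilon))$ M-systems, within the time bound of Theorem 4.3.

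**Proof.** The point $z^*/\varepsilon$ shows that LCP$(M,q/\varepsilon+e)$ is $(2\kappa/\varepsilon)$-regular. Solve it to accuracy $1/2$ and multiply by $\varepsilon$. The result $z$ is feasible for $q+\varepsilon e$, and exceeds a solution of that problem by at most $\varepsilon e$. Since $M=I-B$ with $B\ge0$,

$$0\le\min\{z,Mz+q+\varepsilon e\}\le\varepsilon e.$$

Removing the shift lowers the minimum by at most $\varepsilon e$. ∎

## V. HARD TEST PROBLEMS

We now show, under a complexity assumption, that the factor $\sqrt n$ cannot be replaced by a power of $\mathcal L$. This section contains a construction, not numerical experiments.

A *NAND program* of length $s\ge2$ is a list of indices $0\le a_t,b_t<t$ for $t=1,\dots,s$. It defines the bits

$$v_0=0,\qquad v_t=1-v_{a_t}v_{b_t}.$$

Computing $v_s$ is P-complete under logarithmic space reductions [19].

The usual encoding of a conjunction, $(z_1+z_2-1)_+$, can double a perturbation at every gate, and so can make $\kappa$ exponential. We instead encode all bits jointly by a polynomial. Each gate then amplifies perturbations by only $1+O(1/s)$.

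**Example 5.1.** Given a NAND program, put $d=\lceil\log_2(s+1)\rceil$ and $D=3d+1$. Choose a prime $Q$ with $11sD\le Q\le22sD$, and let $F$ be the field with $Q$ elements. Let $\Phi$ be the set of univariate polynomials over $F$ of degree at most $2d$, and put $R=|\Phi|=Q^{2d+1}$.

Write $[j]\in\{0,1\}^d$ for the binary expansion of $j$. Let $\chi_j$ be the multilinear polynomial on $F^d$ that is one at $[j]$ and zero at all other points of $\{0,1\}^d$. For $x\in F^d$, let $\gamma_{t,x}:F\to F^d$ be the curve of degree at most two with

$$\gamma_{t,x}(0)=[a_t],\qquad \gamma_{t,x}(1)=[b_t],\qquad \gamma_{t,x}(2)=x.$$

There are three kinds of variables:

- point variables $Y(t,x,v)$, for $0\le t\le s$, $x\in F^d$ and $v\in F$;
- curve variables $Z(t,x,\varphi)$, for $1\le t\le s$, $x\in F^d$ and $\varphi\in\Phi$;
- two variables $\zeta_1$ and $\zeta_2$.

Each variable has one row of $Mz+q\ge0$. For $1\le t\le s$, these rows are

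$$Y(0,x,0)\ge1,\qquad Y(0,x,v)\ge0\quad(v\ne0), \tag{5.1}$$

$$Z(t,x,\varphi)\ge\frac1{Q-D}\Big(\sum_{j\in F}Y\big(t-1,\gamma_{t,x}(j),\varphi(j)\big)-D\Big), \tag{5.2}$$

$$Y(t,x,v)\ge\sum_{\varphi:\ \varphi(2)+(1-\varphi(0)\varphi(1))\chi_t(x)=v}Z(t,x,\varphi), \tag{5.3}$$

$$\zeta_1\ge\zeta_2+Y(s,[s],0)+Y(s,[s],1)-\tfrac74,\qquad \zeta_2\ge\zeta_1. \tag{5.4}$$

The matrix is an L-matrix with unit diagonal. Finally, multiply $q$ by $2QR$.

**Theorem 5.1.** The problem of Example 5.1 has order $n=2^{O(\log^2s)}$ and can be constructed in space $O(\log^2s)$. Moreover,

(1) it is $4n$-regular, and it has a strictly feasible point with margin $1/(33s)$;

(2) every vector within distance one of $\Delta$ in the maximum norm satisfies

$$Y(s,[s],v_s)>Y(s,[s],1-v_s).$$

**Proof.** The order is $n=(s+1)Q^{d+1}+sQ^dR+2$. An index has $O(d\log Q)=O(\log^2s)$ bits. Each entry of $M$ and $q$ is computed from its indices within that much space, without knowing the bits $v_t$.

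We argue before the final scaling of $q$. Put $f_t=\sum_{j\le t}v_j\chi_j$, a polynomial of total degree at most $d$. Call $Y(t,x,v)$ *correct* if $v=f_t(x)$, and $Z(t,x,\varphi)$ *correct* if $\varphi=f_{t-1}\circ\gamma_{t,x}$. Three facts will be used.

(a) For a correct curve variable, all $Q$ terms of the sum in (5.2) are correct.

(b) For an incorrect curve variable, at most $2d$ of these terms are correct. Indeed, distinct members of $\Phi$ agree at no more than $2d$ points.

(c) For given $t$ and $x$, the correct curve variable appears in the row (5.3) of the correct point variable, and in no other row (5.3). Indeed, for the correct $\varphi$,

$$\varphi(2)+(1-\varphi(0)\varphi(1))\chi_t(x)=f_{t-1}(x)+(1-v_{a_t}v_{b_t})\chi_t(x)=f_t(x).$$

We first verify (2). By (5.1)-(5.3), (a), (c) and induction on $t$, every correct variable is at least one at every feasible point. Adding the two rows (5.4) gives

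$$Y(s,[s],0)+Y(s,[s],1)\le\tfrac74.$$

Since $f_s([s])=v_s$, the variable $Y(s,[s],v_s)$ exceeds the other by at least $1/4$. After scaling, this gap is at least $QR/2>2$, which gives (2).

To verify (1), put $\eta=D/(Q-D)$. Then $\frac1{22s}\le\eta\le\frac1{10s}$ and $\eta\ge1/Q$. Define $z^\circ$ by Table I. All its entries are at most $1+(4s+1)\eta\le3/2$.

**TABLE I. A STRICTLY FEASIBLE POINT OF (5.1)-(5.4)**

| Variable | Value | Lower bound on the slack of its row |
|---|---|---|
| correct $Y(t,\cdot,\cdot)$ | $1+(4t+1)\eta$ | $\eta$ |
| correct $Z(t,\cdot,\cdot)$ | $1+(4t-1)\eta$ | $\eta$ |
| incorrect $Y$ | $1/Q$ | $1/(2Q)$ |
| incorrect $Z$ | $1/(2QR)$ | $1/(2QR)$ |
| $\zeta_1$ | $1/16$ | $1/8$ |
| $\zeta_2$ | $1/8$ | $1/16$ |

We check the last column. The rows (5.1) are immediate.

For a correct curve variable, put $\alpha=1+(4t-3)\eta$. By (a), the right side of (5.2) is $\alpha+\eta(\alpha-1)\le\alpha+\eta$, while the left side is $\alpha+2\eta$.

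For an incorrect curve variable, (b) bounds the sum in (5.2) by $2d\cdot\frac32+Q\cdot\frac1Q=D$. The right side is therefore at most zero.

In a row (5.3), the incorrect curve variables contribute at most $R/(2QR)=1/(2Q)$. Together with (c), this gives both bounds for the point variables.

Finally, $Y(s,[s],0)+Y(s,[s],1)\le\frac32+\frac1{16}$, which gives the bounds for (5.4).

Every slack is at least $1/(33s)$ times the value of its variable, and is at least $1/(2QR)$. Now multiply $q$ and $z^\circ$ by $2QR\le2n$. All slacks become at least one, and the margin is unchanged. The entries of $z^\circ$ and $q$ then have modulus at most $4n$. The entries of $B$ are at most $Q/(Q-D)\le2$. This proves (1). ∎

**Corollary 5.2.** Suppose that an algorithm using polylogarithmic work space finds a vector within distance one of $\Delta$, for every $4n$-regular L-matrix problem with rational entries of $O(\log n)$ bits. Then every problem in P can be solved in polylogarithmic space.

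The same conclusion holds if such a vector is found in polylogarithmically many rounds on numbers of polynomial length, where each round solves linear systems of polynomial order or evaluates uniform circuits of polylogarithmic depth.

**Proof.** Compose the construction with the algorithm, and compare the two variables in Theorem 5.1(2). Intermediate bits are recomputed when they are needed. Since $\log n=O(\log^2s)$, this computes $v_s$ in space $\log^{O(1)}s$.

Rational linear systems can be solved by uniform circuits of polylogarithmic depth [19,20], and such circuits can be evaluated in polylogarithmic space [21]. The second assertion therefore follows from the first. ∎

**Remark.** If the scaled point of Table I is supplied, Format I solves Example 5.1 to any fixed accuracy with $O(\log n)$ systems. Lemma 3.3 permits rounding, so this is a method of the kind described in Corollary 5.2. The parallel difficulty of these problems thus lies entirely in finding the start. Corollary 5.2 places no restriction on sequential time.

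## VI. CONCLUSION

For an arbitrary L-matrix, a strictly feasible start with margin $\sigma$ allows monotone convergence to the least solution with $O(\log(1/(\sigma\varepsilon)))$ M-systems. Without a start, a $\kappa$-regular problem needs at most $O(\sqrt n\log^{7/2}(n\kappa))$ additional systems. A polylogarithmic count, with fast parallel computation between the systems, is impossible unless P is contained in polylogarithmic space. We have not determined whether the exponent $1/2$ is optimal, or whether almost linear sequential time is possible without a starting point.
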